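\documentclass[10pt,conference]{IEEEtran}

\usepackage{bm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Smallest Trial Sets for Binary Linear Codes of Given Length, Dimension, and Minimum Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The smallest size of a trial set is studied over all binary linear codes of length $n$, dimension $k$, and minimum distance at least $d\geq 3$.
Let $\lambda=n/(n-k)$ and $e=\lfloor (d-1)/2\rfloor$.
Whenever such a code exists, this size lies between $k\lambda^e/72$ and $k\lambda^{40d}$.
In particular, every trial set of an asymptotically good code is exponentially large.
For fixed $d$ and $k\geq n/2$, the size is $\Theta(n(\lambda\log\lambda)^e)$.
Suppose next that $k\to\infty$ and $d/n\to\delta\in(0,1/2)$, that $1/(2\delta)$ is not an integer, and that the rate is below a positive constant depending on $\delta$.
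Then the size is $\Theta(2^{k/\ell})$, where $\ell=\lfloor 1/(2\delta)\rfloor$.
If also $1/\delta<2\ell+1$, it is asymptotically equal to $(\ell+(k \bmod \ell))2^{\lfloor k/\ell\rfloor}$.
The main tools are the monotone error structure and a decomposition of codewords into nearly disjoint members of a trial set.
\end{abstract}

\section{Introduction}

A minimum distance decoder for a binary linear code corrects exactly one error vector in each coset.
If ties between vectors of the same weight are broken lexicographically, every vector that covers an uncorrectable error is again uncorrectable~\cite{peterson}.
Helleseth, Kl\o ve, and Levenshtein~\cite{helleseth05} built the notion of a trial set on this monotone structure.
A set of codewords is a trial set if every uncorrectable error can be made smaller by adding one of its members.
Repeating this step decodes any received word.
The size of a trial set is thus the number of codewords that the decoder stores.
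It is also the number of terms in the associated union bound on uncorrectable errors.

Earlier work on this size deals with a given code or ensemble.
The minimal codewords form a trial set~\cite{helleseth05}, and Ashikhmin and Barg~\cite{ashikhmin98} counted them for random codes.
Under certain conditions, decoders of this gradient-like type must examine all zero neighbors of the code~\cite{ashikhmin98,barg97}.
Yasunaga and Fujiwara~\cite{yasunaga07} gave bounds on the minimum size of a trial set for a given code, and determined it for the first-order Reed-Muller codes.
They later showed that every trial set contains all minimum weight codewords, provided that there are not too many codewords of the lowest weights~\cite{yasunaga08} (see also~\cite{yasunaga10}).
A good code may have very few minimum weight codewords, so this leaves open whether a well chosen good code could have a small trial set.
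The least number of minimal codewords has been studied for given length and dimension~\cite{alahmadi15,delacruz19}.
There the minimum distance is not prescribed, and the number can be as small as the length.

In this paper, we let the code vary and ask how small a trial set can be when only the parameters are prescribed.
Let $\tau(n,k,d)$ be the smallest size of a trial set over all $(n,k)$ binary linear codes with minimum distance at least $d\geq 3$, assuming that one exists.
Put $\lambda=n/(n-k)$ and $e=\lfloor(d-1)/2\rfloor$.
We prove that
\begin{equation*}
k\lambda^e/72\leq\tau(n,k,d)\leq k\lambda^{40d}.
\end{equation*}
Hence trial sets of size polynomial in $n$ are possible exactly when $d\log\lambda=O(\log n)$.
The lower bound is analogous to that of Lafourcade and Vardy~\cite{lafourcade95} for trellises, which need at least $2^{k(d-1)/n}$ states.

In two ranges we determine $\tau(n,k,d)$ up to a constant factor.
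For fixed $d$ and $k\geq n/2$, its order is $n(\lambda\log\lambda)^e$.
For fixed relative distance $\delta\in(0,1/2)$ with $1/(2\delta)$ not an integer, and for rates below a constant depending on $\delta$, its order is $2^{k/\ell}$ with $\ell=\lfloor 1/(2\delta)\rfloor$.
The exponent is therefore a step function of $\delta$.
For example, at low rates the order is $2^{k/2}$ for $\delta=0.24$ and $2^k$ for $\delta=0.26$.
When $2\ell<1/\delta<2\ell+1$, we also find the constant: a direct sum of $\ell$ codes of nearly equal dimensions is optimal up to a factor $1+o(1)$.

Section~\ref{sec:prelim} collects the properties of trial sets that we need.
Section~\ref{sec:general} contains the bounds for arbitrary parameters and for fixed $d$.
Low rates are treated in Section~\ref{sec:low}.

\section{Larger halves and trial sets}\label{sec:prelim}

Let $\mathbb{F}^n$ be the space of binary vectors of length $n$.
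We write $S(\bm{x})$ for the support of $\bm{x}$, $w(\bm{x})$ for its weight, and $\bm{x}\cap\bm{y}$ for the vector with support $S(\bm{x})\cap S(\bm{y})$.
The vector $\bm{y}$ \emph{covers} $\bm{x}$ if $S(\bm{x})\subseteq S(\bm{y})$.
The symbol $\log$ denotes the logarithm to base two, and $H$ is the binary entropy function.

Define
\begin{equation*}
\phi(\bm{x})=\sum_{i\in S(\bm{x})}(2^n+2^{n-i}),
\end{equation*}
and write $\bm{x}\prec\bm{y}$ if $\phi(\bm{x})<\phi(\bm{y})$.
This orders $\mathbb{F}^n$ first by weight and then lexicographically.
For a linear code $C\subseteq\mathbb{F}^n$, the least elements of the cosets form the set $E^0(C)$ of correctable errors.
Its complement $E^1(C)$ is the set of uncorrectable errors.
The elements of $E^1(C)$ that are minimal under covering form the set $M^1(C)$.

For a nonzero codeword $\bm{c}$, let
\begin{equation*}
U(\bm{c})=\{\bm{v}:\bm{v}+\bm{c}\prec\bm{v}\}=\{\bm{v}:2\phi(\bm{v}\cap\bm{c})>\phi(\bm{c})\}.
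\end{equation*}
This is a subset of $E^1(C)$ with the following properties.
\begin{itemize}
\item[(U1)] It is closed upward under covering, and membership of $\bm{v}$ depends only on $\bm{v}\cap\bm{c}$.
\item[(U2)] It contains exactly half of the vectors covered by $\bm{c}$, namely one from each pair $\{\bm{v},\bm{v}+\bm{c}\}$.
\item[(U3)] Every $\bm{v}\in U(\bm{c})$ satisfies $2w(\bm{v}\cap\bm{c})\geq w(\bm{c})$.
\end{itemize}
The elements of $U(\bm{c})$ that are minimal under covering are the \emph{larger halves} of $\bm{c}$.
A set $T\subseteq C\setminus\{\bm{0}\}$ is a \emph{trial set} if every vector of $M^1(C)$ is a larger half of a member of $T$.
A vector of $M^1(C)$ is a larger half of $\bm{c}$ if and only if it lies in $U(\bm{c})$.
Hence, as shown in~\cite{helleseth05}, $T$ is a trial set if and only if
\begin{equation}
E^1(C)=\bigcup_{\bm{t}\in T}U(\bm{t}).\label{eq:cover}
\end{equation}

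Let $\tau(C)$ be the minimum size of a trial set for $C$.
We call $(n,k,d)$ \emph{admissible} if $k\geq1$, $d\geq3$, and some $(n,k)$ linear code has minimum distance at least $d$.
Then $\tau(n,k,d)$ is the minimum of $\tau(C)$ over these codes.
Throughout the paper,
\begin{equation*}
r=n-k,\quad R=\frac kn,\quad \lambda=\frac nr,\quad e=\left\lfloor\frac{d-1}{2}\right\rfloor.
\end{equation*}

Our upper bounds rest on the following elementary lemma.
The observation behind the term $n2^{n-k}$ also underlies the leader codewords of~\cite{borges14}.

\begin{lemma}\label{lem:upper}
Every $(n,k)$ linear code $C$ satisfies $\tau(C)\leq\min\{2^k-1,\,n2^{n-k}\}$.
For a direct sum, $\tau(C_1\oplus C_2)\leq\tau(C_1)+\tau(C_2)$.
In particular, appending zero coordinates does not increase $\tau$.
\end{lemma}

\begin{proof}
The set $C\setminus\{\bm{0}\}$ is a trial set.
Also $\tau(C)\leq|M^1(C)|$, since one codeword for each vector of $M^1(C)$ suffices.
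Each such vector is a correctable error plus a unit vector, so $|M^1(C)|\leq n2^{n-k}$.

The function $\phi$ is additive over the two blocks of a direct sum, and it induces on each block the ordering $\prec$ of that block.
Thus, if $(\bm{v}_1,\bm{v}_2)$ is uncorrectable, then some $\bm{v}_i$ is uncorrectable for $C_i$.
It follows that the union of trial sets for $C_1$ and $C_2$, padded with zeros, satisfies~(\ref{eq:cover}).
\end{proof}

We also use the Gilbert-Varshamov bound~\cite{macwilliams}.
It says that an $(n,k)$ linear code with minimum distance at least $d$ exists if
\begin{equation}
\sum_{j=0}^{d-2}\binom{n-1}{j}<2^{n-k}.\label{eq:gv}
\end{equation}
In particular, one exists if $d\leq n/2$ and $k\leq n(1-H(d/n))$.

\section{Bounds on the Size of the Smallest Trial Set}\label{sec:general}

In this section, we estimate the probability of correct decoding on a binary symmetric channel in two ways.
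The monotone structure gives a lower estimate in terms of $|T|$.
The upper estimate is the usual H\"older argument for the strong converse to the coding theorem, as in~\cite{arimoto73}.
For $\alpha>1$, let
\begin{equation*}
H_\alpha(p)=\frac{1}{1-\alpha}\log\left(p^\alpha+(1-p)^\alpha\right).
\end{equation*}

\begin{lemma}\label{lem:harris}
Let $(n,k,d)$ be admissible. For every $0<p\leq1/2$ and $\alpha>1$,
\begin{equation*}
\tau(n,k,d)\geq\left(1-\frac1\alpha\right)\frac{nH_\alpha(p)-r}{(4p(1-p))^{e+1}}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $T$ be a trial set for a code $C$ with these parameters.
Put $q=1-p$ and $\beta=(4pq)^{e+1}$.
Choose the bits of a vector independently, each equal to one with probability $p$.
Let $\bm{t}\in T$ have weight $w$, and put $m=\lceil w/2\rceil\geq e+1$.
By (U1)--(U3),
\begin{equation*}
\Pr(U(\bm{t}))\leq 2^{w-1}p^mq^{w-m}\leq\tfrac12(4pq)^m\leq\beta/2,
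\end{equation*}
where we used $p\leq q$, $2q\geq1$, and $w-m\leq m$.

Harris's inequality~\cite{harris60} states that, under a product measure on $\mathbb{F}^n$, the probability of an intersection of downward closed sets is at least the product of their probabilities.
By~(\ref{eq:cover}) and (U1),
\begin{equation*}
\Pr(E^0(C))\geq(1-\beta/2)^{|T|}\geq2^{-\beta|T|},
\end{equation*}
because $2^{-x}\leq1-x/2$ on $[0,1]$.
On the other hand, $|E^0(C)|=2^r$, so H\"older's inequality gives
\begin{align*}
\Pr(E^0(C))&\leq2^{r(1-1/\alpha)}(p^\alpha+q^\alpha)^{n/\alpha}\\
&=2^{-(1-1/\alpha)(nH_\alpha(p)-r)}.
\end{align*}
Comparing the exponents proves the lemma.
\end{proof}

\subsection{Arbitrary Parameters}

\begin{theorem}\label{th:general}
For every admissible $(n,k,d)$,
\begin{equation*}
\frac{k}{72}\lambda^e\leq\tau(n,k,d)\leq k\lambda^{40d}.
\end{equation*}
\end{theorem}

\begin{proof}
For the lower bound, take $\alpha=6/5$ and $p=(1-\sqrt R)/2$.
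Then $4p(1-p)=1-R=1/\lambda$ and $H_\alpha(p)=1-5\log G(R)$, where
\begin{equation*}
G(u)=\frac{(1+\sqrt u)^\alpha+(1-\sqrt u)^\alpha}{2}=\sum_{j\geq0}\binom{\alpha}{2j}u^j.
\end{equation*}
The coefficients of this series are positive and sum to $2^{1/5}$.
Hence $G(u)\leq1+au+bu^2$ on $[0,1]$, where $a=0.12$ and $b=2^{1/5}-1.12\in(0.028,0.029)$.
The function $\psi(u)=5\log(1+au+bu^2)$ has $\psi(0)=0$ and $\psi(1)=1$. On $[0,1]$,
\begin{align*}
\psi''(u)&=\frac{5}{\ln2}\cdot\frac{2b-a^2-2abu-2b^2u^2}{(1+au+bu^2)^2}\\
&\geq\frac{7.2\cdot0.032}{1.32}>\frac16.
\end{align*}
Therefore $u-\psi(u)\geq u(1-u)/12$, and
\begin{equation*}
nH_\alpha(p)-r\geq n(R-\psi(R))\geq\frac{k}{12\lambda}.
\end{equation*}
Lemma~\ref{lem:harris} now gives the lower bound.

For the upper bound, we use a direct sum of $s$ codes whose dimensions $k_i\leq\lceil k/s\rceil$ sum to $k$, padded with zeros to length $n$.
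When $s=1$, we take any code with the given parameters.

First let $k\leq n/2$, and put $s=\max\{1,\lfloor n/(20d)\rfloor\}$.
Then $s\geq n/(40d)$.
If $s\geq2$, let each summand have length $n_0=\lfloor n/s\rfloor\geq20d$.
Summands with minimum distance at least $d$ exist, because
$k_i\leq(n_0+3)/2\leq n_0(1-H(1/20))$.
By Lemma~\ref{lem:upper},
\begin{equation*}
\tau(n,k,d)\leq\sum_i k_i2^{k_i-1}\leq k2^{k/s}\leq k2^{40Rd}\leq k\lambda^{40d}.
\end{equation*}

Now let $k>n/2$, so that $\lambda>2$.
Put $s=\max\{1,\lfloor r/(10d\log\lambda)\rfloor\}$ and $x=r/s$.
Then $x<20d\log\lambda$.
If $s\geq2$, then $x\geq10d\log\lambda$, and we let each summand have redundancy $\lfloor x\rfloor$.
Its length is at most $\lambda x+1$.
For such a summand, the left side of~(\ref{eq:gv}) is at most
\begin{equation*}
(3\lambda x/d)^d\leq(60\lambda\log\lambda)^d\leq\lambda^{8d}<2^{\lfloor x\rfloor}.
\end{equation*}
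So the summands exist, and their total length is at most $n$.
For every value of $s$, Lemma~\ref{lem:upper} gives
$\tau(n,k,d)\leq n2^x\leq2k\lambda^{20d}\leq k\lambda^{40d}$.
\end{proof}

Since $e\geq d/4$, a sequence of admissible parameters has $\tau(n,k,d)=n^{O(1)}$ if and only if $d\log\lambda=O(\log n)$.

\subsection{Fixed Minimum Distance Case}

When $d$ is fixed, a different choice of $p$ and $\alpha$ gives the exact order.

\begin{theorem}\label{th:fixed}
Fix $d\geq3$. For admissible $(n,k,d)$ with $k\geq n/2$,
\begin{equation*}
\tau(n,k,d)=\Theta\left(n(\lambda\log\lambda)^e\right),
\end{equation*}
where the implied constants depend only on $d$.
\end{theorem}

\begin{proof}
For $2\leq\lambda<4$, the lower bound follows from Theorem~\ref{th:general}.
For $\lambda\geq4$, take $p=2/(\lambda\log\lambda)$, $L=\log(1/p)$, and $\alpha=1+1/L$.
Then $L\geq\log\lambda\geq2$, so $r\leq npL/2$.
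Since $p^\alpha=p/2$ and $(1-p)^\alpha\leq1-p$, we have
$H_\alpha(p)\geq-L\log(1-p/2)\geq0.7pL$.
Lemma~\ref{lem:harris} gives
\begin{equation*}
\tau(n,k,d)\geq\frac{0.2\,npL}{(L+1)(4p)^{e+1}}\geq\frac{n}{40}\left(\frac{\lambda\log\lambda}{8}\right)^e.
\end{equation*}

For the upper bound, let $K\geq1$ and $N=\lceil K\lambda\log\lambda\rceil$.
Define the integer $m$ by $2N\leq2^m<4N$, and put $r_0=em+1$.
Since $m\leq\log(8K)+2\log\lambda$, we can choose $K$, depending only on $d$, so that $2r_0\leq K\log\lambda$ for all $\lambda\geq2$.
The extended $e$-error-correcting primitive BCH code of length $2^m$ has minimum distance at least $2e+2\geq d$ and redundancy at most $r_0$~\cite{macwilliams}.
As $r_0\leq N$, it can be shortened to any dimension at most $N$.

If $k>N$, take a direct sum of $\lceil k/N\rceil$ such codes with total dimension $k$.
Its redundancy is at most $2nr_0/N\leq r$.
If $k\leq N$ and $r\geq r_0$, take one such code.
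In both cases, pad with zeros to length $n$.
If $k\leq N$ and $r<r_0$, take any code with the given parameters.
In all three cases, Lemma~\ref{lem:upper} gives $\tau(n,k,d)\leq n2^{r_0}\leq2n(4N)^e$.
\end{proof}

The lower bounds hold for every ordering of the coordinates. We apply them to three classes of codes.

\subsubsection{Primitive BCH codes}
For fixed $e$, the $e$-error-correcting primitive BCH code of large length $n$ has $r=e\log(n+1)$, so $\lambda\log\lambda=\Theta(n)$.
Theorem~\ref{th:fixed} and Lemma~\ref{lem:upper} give $\tau(C)=\Theta(n^{e+1})$.
No code with the same parameters does better by more than a constant factor.

\subsubsection{Reed-Muller codes}
The Reed-Muller code of rate $1/2$ and length $n=2^m$, with $m\geq3$ odd, has $d=\sqrt{2n}$.
Theorem~\ref{th:general} gives $\tau(C)\geq(n/288)2^{\sqrt{n/2}}$.
In comparison, the code has only $2^{O(m^2)}$ codewords of minimum weight.

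\subsubsection{Asymptotically good codes}
If $k/n$ and $d/n$ are bounded away from zero, then Theorem~\ref{th:general} gives $\tau(C)=2^{\Omega(n)}$.

\section{The Smallest Trial Set at Low Rates}\label{sec:low}

In this section, $d$ is proportional to $n$.
A binary code of large dimension needs length about $2d$ or more.
A direct sum therefore has room for about $\lfloor n/(2d)\rfloor$ large summands.
We show that this number governs the trial sets of all low rate codes.

\subsection{The Order of Magnitude}

Every codeword is a sum of minimal codewords with disjoint supports.
The next lemma gives an approximate version of this fact for any trial set that is not too large.

\begin{lemma}\label{lem:descent}
Let $T$ be a trial set for a nonzero linear code $C$ with minimum distance at least $d$.
Suppose that $0<\eta<1$ and $8\ln(2|T|)\leq\eta^2d$.
Then for every $\bm{c}\in C$ there are $s\geq0$ and $\bm{t}_1,\ldots,\bm{t}_s\in T$ with
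\begin{equation}
\bm{c}=\sum_{i=1}^s\bm{t}_i,\qquad(1-\eta)\sum_{i=1}^sw(\bm{t}_i)\leq w(\bm{c}).\label{eq:rep}
\end{equation}
In particular, $(1-\eta)sd\leq w(\bm{c})$.
\end{lemma}

\begin{proof}
We use induction on $w(\bm{c})$, the case $\bm{c}=\bm{0}$ being trivial.
Choose $\bm{v}$ uniformly among the vectors covered by $\bm{c}\neq\bm{0}$.
By (U2), it is uncorrectable with probability at least $1/2$.
By~(\ref{eq:cover}), some $\bm{t}\in T$ has $\Pr(\bm{v}\in U(\bm{t}))\geq1/(2|T|)$.

Put $b=w(\bm{t}\cap\bm{c})$ and $a=w(\bm{t})-b$.
The weight $w(\bm{v}\cap\bm{t})$ is a sum of $b$ independent uniform bits.
By (U3), it is at least $(a+b)/2$ when $\bm{v}\in U(\bm{t})$.
Thus $b>0$, and Hoeffding's inequality~\cite{hoeffding63} gives $1/(2|T|)\leq\exp(-a^2/(2b))$.
Hence
\begin{equation*}
a^2\leq2b\ln(2|T|)\leq b\eta^2d/4\leq(\eta w(\bm{t})/2)^2.
\end{equation*}
It follows that
\begin{equation*}
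w(\bm{c}+\bm{t})=w(\bm{c})-w(\bm{t})+2a\leq w(\bm{c})-(1-\eta)w(\bm{t}).
\end{equation*}
Now apply the induction hypothesis to $\bm{c}+\bm{t}$.
\end{proof}

For a positive integer $\ell$, define
\begin{equation*}
\Phi_\ell(k)=(\ell+(k\bmod\ell))2^{\lfloor k/\ell\rfloor}.
\end{equation*}
By convexity, this is the minimum of $2^{k_1}+\cdots+2^{k_\ell}$ over nonnegative integers $k_i$ with sum $k$.
Note that $\Phi_\ell(k)\leq2\ell\,2^{k/\ell}$.

\begin{theorem}\label{th:order}
Fix an integer $\ell\geq1$ and $0<\varepsilon\leq1/2$.
There is $R_0>0$ with the following property.
If $k$ is sufficiently large, $k\leq R_0n$, and
\begin{equation*}
2\ell+\varepsilon\leq n/d\leq2\ell+2-\varepsilon,
\end{equation*}
then $(n,k,d)$ is admissible and
\begin{equation*}
\left(\frac{\varepsilon}{4\ell+4}\right)^{1/\ell}2^{k/\ell}-1\leq\tau(n,k,d)\leq\Phi_\ell(k)-\ell.
\end{equation*}
\end{theorem}

\begin{proof}
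Take $R_0<1-H(\ell/(2\ell+\varepsilon))$.
For large $k$, the Gilbert-Varshamov bound gives codes of length $\lfloor n/\ell\rfloor$, minimum distance at least $d$, and dimensions $\lfloor k/\ell\rfloor$ and $\lceil k/\ell\rceil$.
Form a direct sum of $\ell$ of them with total dimension $k$, and pad it with zeros.
This proves admissibility, and Lemma~\ref{lem:upper} gives the upper bound.

For the lower bound, let $T$ be a trial set for any code with these parameters.
We may assume that $|T|\leq2^{k/\ell}$.
Put $\eta=\varepsilon/(4\ell+4)$.
Since $k\leq R_0(2\ell+2)d$, Lemma~\ref{lem:descent} applies if $R_0$ is small enough.
The average weight of a codeword is at most $n/2\leq(1-2\eta)(\ell+1)d$.
By Markov's inequality, the fraction of codewords of weight at least $(1-\eta)(\ell+1)d$ is at most
\begin{equation*}
(1-2\eta)/(1-\eta)\leq1-\eta.
\end{equation*}
Each remaining codeword is a sum of at most $\ell$ members of $T$.
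Therefore $(|T|+1)^\ell\geq\eta2^k$.
\end{proof}

\subsection{The Asymptotic Value}

We now show that the upper bound of Theorem~\ref{th:order} is asymptotically exact at low rates when
\begin{equation}
2\ell+\varepsilon\leq n/d\leq2\ell+1-\varepsilon.\label{eq:range}
\end{equation}
The idea is that a small trial set must contain most of the words of $\ell$ subcodes whose dimensions sum to $k$.

Fix $\ell\geq1$ and $0<\varepsilon\leq1/2$, and put
\begin{equation*}
\eta=\left(\frac{\varepsilon}{3600\,\ell^4}\right)^2,\qquad\Delta=\frac{\varepsilon d}{200\,\ell^2}.
\end{equation*}
Under~(\ref{eq:range}) we have $n\leq3\ell d$, and so $6\ell\sqrt\eta\,n\leq\Delta$.

The next three lemmas concern a sequence of $(n,k)$ linear codes $C$ with minimum distance at least $d$, where $k\to\infty$, $k\leq R_1n$, and~(\ref{eq:range}) holds.
Each code comes with a trial set $T$ such that
\begin{equation}
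|T|\leq2\ell\,2^{k/\ell}.\label{eq:small}
\end{equation}
We choose $R_1=R_1(\ell,\varepsilon)\in(0,R_0]$ so small that Lemma~\ref{lem:descent} applies with this $\eta$ for large $k$.
Asymptotic notation refers to the sequence, and all assertions are for large $k$.

The first lemma sets aside the coordinates on which a subcode of small codimension vanishes.

\begin{lemma}\label{lem:zero}
There are a set $Z$ of coordinates and a subcode $C_0$ vanishing on $Z$ such that the following hold.
\begin{itemize}
\item[(i)] A subcode of codimension $j$ in $C_0$ vanishes identically on at most $jn/\sqrt k$ coordinates outside $Z$.
\item[(ii)] $|Z|\leq(1-\varepsilon/2)d$.
\item[(iii)] All but $o(2^k)$ words of $C$ have a representation~(\ref{eq:rep}) with $s=\ell$.
\end{itemize}
\end{lemma}

\begin{proof}
For a subcode $D$, let $Z(D)$ be the set of coordinates on which $D$ vanishes.
Choose $D=C_0$ to maximize
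\begin{equation*}
\frac{|Z(D)|}{n}-\frac{k-\dim D}{\sqrt k},
\end{equation*}
and put $Z=Z(C_0)$.
Maximality gives (i).
Comparison with $D=C$ gives $\dim C_0\geq k-\sqrt k$.

Suppose that (ii) fails.
The average weight in $C_0$ is then $(n-|Z|)/2<(\ell-\varepsilon/4)d$.
Since $(1-\eta)\ell\geq\ell-\varepsilon/8$, Markov's inequality shows that a fixed positive fraction of $C_0$ has weight less than $(1-\eta)\ell d$.
These words are sums of at most $\ell-1$ members of $T$.
So $(|T|+1)^{\ell-1}=\Omega(2^{k-\sqrt k})$, which contradicts~(\ref{eq:small}).

For (iii), regard the coordinates outside $Z$ as nonzero linear functionals on $C$.
By (i) with $j=1$, each functional occurs at most $n/\sqrt k$ times.
Two distinct nonzero functionals take independent values on a uniformly random codeword.
Its weight outside $Z$ thus has mean $(n-|Z|)/2$ and variance at most $n^2/\sqrt k$.
By Chebyshev's inequality and (ii), all but $o(2^k)$ codewords have weight at most
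\begin{equation*}
\frac{n+|Z|}{2}+o(n)\leq\left(\ell+1-\frac{3\varepsilon}{4}\right)d+o(n).
\end{equation*}
This is less than $(1-\eta)(\ell+1)d$, so their representations have $s\leq\ell$.
At most $(|T|+1)^{\ell-1}=o(2^k)$ codewords have a representation with $s<\ell$.
\end{proof}

For each codeword in (iii), choose one tuple $(\bm{t}_1,\ldots,\bm{t}_\ell)$ satisfying~(\ref{eq:rep}).
Let $\mathcal F\subseteq T^\ell$ be the family of chosen tuples.
Its members have distinct sums, and $|\mathcal F|=(1-o(1))2^k$.
We call a subfamily \emph{dense} if its size is $\Omega(2^k)$.
We say that a tuple \emph{fits} a partition $(P_1,\ldots,P_\ell)$ of the coordinates, with empty parts allowed, if
\begin{equation}
\sum_{i=1}^\ell|S(\bm{t}_i)\setminus P_i|\leq\Delta.\label{eq:fit}
\end{equation}
The entries of each tuple have nearly disjoint supports.
The next lemma shows that many tuples are separated by the same partition.

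\begin{lemma}\label{lem:partition}
Every dense family $\mathcal G\subseteq\mathcal F$ has a dense subfamily whose members fit a common partition.
\end{lemma}

\begin{proof}
A \emph{box} is a set $B=B_1\times\cdots\times B_\ell$ with all $B_i\subseteq T$.
Choose a nonempty box maximizing $|\mathcal G\cap B|/|B|^{1-\eta}$, and put $\mathcal G'=\mathcal G\cap B$.
By~(\ref{eq:small}),
\begin{equation*}
|\mathcal G'|^\eta\geq\frac{|\mathcal G'|}{|B|^{1-\eta}}\geq\frac{|\mathcal G|}{|T|^{\ell(1-\eta)}}=\Omega(2^{k\eta}),
\end{equation*}
so $\mathcal G'$ is dense.
Let $\mu$ and $\nu$ be the uniform distributions on $\mathcal G'$ and $B$, respectively.
By maximality, every box $B'\subseteq B$ satisfies
\begin{equation}
\mu(B')\leq\nu(B')^{1-\eta}\leq\nu(B')+\eta.\label{eq:box}
\end{equation}

Fix a coordinate $x$.
Let $p_i$ be the fraction of words in $B_i$ with a one at $x$.
Let $q_x$ be the $\mu$-probability that at least two entries of the tuple have a one at $x$.
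For $i\neq j$, the bits of $\bm{t}_i$ and $\bm{t}_j$ at $x$ divide $B$ into four boxes.
Apply~(\ref{eq:box}) to the three in which the bits are not both one, and take complements.
This gives $p_ip_j\leq q_x+3\eta$.
Place $x$ in a part $P_j$ for which $p_j$ is largest.
For $i\neq j$ we then have $p_i\leq\sqrt{q_x+3\eta}$, and~(\ref{eq:box}) gives
\begin{equation*}
\mu\left(x\in S(\bm{t}_i)\right)\leq\sqrt{q_x+3\eta}+\eta.
\end{equation*}

By~(\ref{eq:rep}), a tuple of $\mathcal F$ with sum $\bm{c}$ has $\sum_iw(\bm{t}_i)-w(\bm{c})\leq2\eta n$.
A coordinate with two or more ones contributes at least two to this difference, and the other coordinates contribute zero.
Hence $\sum_xq_x\leq\eta n$.
By concavity of the square root, the $\mu$-average of the left side of~(\ref{eq:fit}) is at most
\begin{equation*}
\ell n(2\sqrt\eta+\eta)\leq3\ell\sqrt\eta\,n\leq\Delta/2.
\end{equation*}
So at least half of the members of $\mathcal G'$ fit the partition.
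\end{proof}

Next we show that the partition is essentially unique outside $Z$.
We use Bogolyubov's lemma~\cite[Chapter~7]{zhao23}: if $X\subseteq\mathbb{F}^k$ and $|X|\geq\gamma2^k$ with $\gamma>0$, then $X+X+X+X$ contains a subspace of codimension at most $1/\gamma^2$.
Here $X+Y=\{\bm{x}+\bm{y}:\bm{x}\in X,\ \bm{y}\in Y\}$.

\begin{lemma}\label{lem:unique}
Suppose that a dense subfamily of $\mathcal F$ fits $(P_1,\ldots,P_\ell)$, and that a dense subfamily fits $(Q_1,\ldots,Q_\ell)$.
Then there is a permutation $\pi$ such that
\begin{equation*}
|Q_j\setminus(P_{\pi(j)}\cup Z)|\leq17\ell\Delta\quad\text{for all }j.
\end{equation*}
\end{lemma}

\begin{proof}
Write $\bm{c}|_P$ for the vector that agrees with $\bm{c}$ on $P$ and is zero elsewhere.
If $\bm{c}$ is the sum of a tuple fitting $(P_1,\ldots,P_\ell)$, then $w(\bm{t}_i+\bm{c}|_{P_i})\leq\Delta$ for each $i$.
There are $\Omega(2^k)$ such codewords.
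By Bogolyubov's lemma, there is a subcode $W$ of bounded codimension in which each word is a sum of four of them.
For $\bm{c}\in W$, the vector $\bm{c}|_{P_i}$ is therefore within distance $4\Delta$ of a codeword $f_i(\bm{c})$, which is unique because $8\Delta<d$.
The codeword $f_i(\bm{c})+f_i(\bm{c}')+f_i(\bm{c}+\bm{c}')$ has weight at most $12\Delta<d$.
So $f_i:W\to C$ is linear.
In the same way, the second partition gives a subcode $W'$ of bounded codimension and linear maps $g_j:W'\to C$.
The subcode
\begin{equation*}
D=\{\bm{c}\in C_0\cap W:f_i(\bm{c})\in W'\text{ for all }i\}
\end{equation*}
has bounded codimension in $C_0$.

Consider a cell $P=P_i\cap Q_j$, and put $m=|P\setminus Z|$.
The linear map $h=g_j\circ f_i$ on $D$ satisfies
\begin{equation*}
w(h(\bm{c})+\bm{c}|_P)\leq8\Delta.
\end{equation*}
Suppose that $\dim h(D)\leq k^{1/4}$.
By Lemma~\ref{lem:zero}(i), the kernel of $h$ vanishes on only $o(n)$ coordinates outside $Z$.
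The average of $w(\bm{c}|_P)$ over this kernel is thus $m/2-o(n)$, and it is at most $8\Delta$.
Hence $m\leq17\Delta$, and we call the cell small.

Suppose instead that $\dim h(D)>k^{1/4}$.
The average of $w(h(\bm{c}))$ over $D$ is at least $(1-o(1))d$.
The average of $w(\bm{c}|_P)$ is at most $m/2$, because $D$ vanishes on $Z$.
Hence $m\geq2d-17\Delta$, and we call the cell large.

There are at most $\ell$ large cells, since $(\ell+1)(2d-17\Delta)>n$.
Suppose that some $P_i$ contains no large cell.
Then $|P_i|\leq|Z|+17\ell\Delta$.
The $i$-th entries of two tuples fitting $(P_1,\ldots,P_\ell)$ differ in at most $|P_i|+2\Delta$ positions, which is less than $d$ by Lemma~\ref{lem:zero}(ii).
So these entries are equal, and at most $|T|^{\ell-1}=o(2^k)$ tuples fit the partition, a contradiction.
Thus every $P_i$ contains a large cell, and likewise every $Q_j$ does.
The large cells are therefore exactly the cells $P_{\pi(j)}\cap Q_j$ for some permutation $\pi$.
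All other cells are small, which proves the lemma.
\end{proof}

From the previous lemmas, we obtain the asymptotic formula.

\begin{theorem}\label{th:exact}
Fix an integer $\ell\geq1$ and $0<\varepsilon\leq1/2$.
There is $R_1>0$ such that, if $k\to\infty$, $k\leq R_1n$, and~(\ref{eq:range}) holds, then
\begin{equation*}
\tau(n,k,d)=(1+o(1))(\ell+(k\bmod\ell))2^{\lfloor k/\ell\rfloor}.
\end{equation*}
\end{theorem}

\begin{proof}
Theorem~\ref{th:order} gives the upper bound.
It also shows that a trial set $T$ attaining $\tau(n,k,d)$ satisfies~(\ref{eq:small}), so the lemmas apply.
Let $(P_1,\ldots,P_\ell)$ be given by Lemma~\ref{lem:partition} for $\mathcal G=\mathcal F$, and define
\begin{equation*}
X_i=\{\bm{t}\in T:|S(\bm{t})\setminus(P_i\cup Z)|\leq18\ell\Delta\}.
\end{equation*}
These sets are pairwise disjoint, since a word in two of them would have weight at most $|Z|+36\ell\Delta<d$.

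We claim that $X_1+\cdots+X_\ell$ contains all but $o(2^k)$ codewords.
Otherwise, along a subsequence, the tuples of $\mathcal F$ whose sums lie outside this set form a dense family.
By Lemma~\ref{lem:partition}, a dense subfamily of it fits some partition $(Q_1,\ldots,Q_\ell)$.
By Lemma~\ref{lem:unique}, each tuple in that subfamily has $\bm{t}_j\in X_{\pi(j)}$ for all $j$.
Its sum then lies in $X_1+\cdots+X_\ell$, a contradiction.
The claim gives
\begin{equation}
\prod_{i=1}^\ell|X_i|\geq(1-o(1))2^k.\label{eq:product}
\end{equation}

Put $Y_i=X_i+X_i$.
Suppose that $\bm{z}_1+\cdots+\bm{z}_\ell=\bm{0}$ with $\bm{z}_i\in Y_i+Y_i$.
Each $\bm{z}_i$ has at most $72\ell\Delta$ ones outside $P_i\cup Z$.
Being the sum of the other $\bm{z}_j$, it has at most $72\ell(\ell-1)\Delta$ ones in $P_i\setminus Z$.
Hence $w(\bm{z}_i)\leq|Z|+72\ell^2\Delta<d$, and $\bm{z}_i=\bm{0}$.
Thus addition maps $Y_1\times\cdots\times Y_\ell$ injectively into $C$, and $\prod_i|Y_i|\leq2^k$.
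Since $|Y_i|\geq|X_i|$, it follows from~(\ref{eq:product}) that $|Y_i|=(1+o(1))|X_i|$ for each $i$.

In particular, $|Y_i|<\frac32|X_i|$.
A classical argument of Freiman~\cite{freiman73} now shows that $Y_i$ is a subspace.
For $\bm{y}=\bm{a}+\bm{b}$ with $\bm{a},\bm{b}\in X_i$, both $X_i+\bm{a}$ and $X_i+\bm{b}$ lie in $Y_i$. Hence
\begin{equation*}
|X_i\cap(X_i+\bm{y})|=|(X_i+\bm{a})\cap(X_i+\bm{b})|>|X_i|/2.
\end{equation*}
So for any $\bm{y},\bm{y}'\in Y_i$ the sets $X_i+\bm{y}$ and $X_i+\bm{y}'$ meet, which gives $\bm{y}+\bm{y}'\in Y_i$.

Let $k_i=\dim Y_i$.
The product $\prod_i|Y_i|$ is a power of two equal to $(1-o(1))2^k$, so $\sum_ik_i=k$ for large $k$.
Therefore
\begin{align*}
|T|\geq\sum_{i=1}^\ell|X_i|&=(1-o(1))\sum_{i=1}^\ell2^{k_i}\\
&\geq(1-o(1))\Phi_\ell(k).\qedhere
\end{align*}
\end{proof}

\subsection*{Remarks}

The formula of Theorem~\ref{th:exact} does not hold throughout the range of Theorem~\ref{th:order}.
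If $n/d\geq2\ell+1+\varepsilon$ and the rate is small, there is room for a repetition code of length $d$ as one more summand.
This gives $\tau(n,k,d)\leq\Phi_\ell(k-1)\leq(1-\frac1{2\ell})\Phi_\ell(k)$.

The minimal codewords form a trial set, and $|M^1(C)|\geq\tau(C)$.
All our lower bounds therefore apply to the number of minimal codewords and to the number of minimal uncorrectable errors.
Moreover, every minimal codeword of a direct sum lies in one summand.
Thus Theorems~\ref{th:order} and~\ref{th:exact} hold, under the same hypotheses, for the least number of minimal codewords in an $(n,k)$ linear code with minimum distance at least $d$.

\section{Concluding Remarks}

We have bounded the smallest size of a trial set for all admissible parameters.
Its order has been determined for fixed $d$ at rates at least $1/2$, and at low rates when $n/(2d)$ tends to a non-integer greater than one.
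In the range~(\ref{eq:range}), at low rates, direct sums are asymptotically optimal.
The key observation at low rates is that a random vector covered by a nonzero codeword is uncorrectable with probability at least $1/2$.
A small trial set can account for this only if one of its members is nearly covered by that codeword.

Two questions remain open.
One is the constant at low rates for $2\ell+1\leq n/d<2\ell+2$.
The other is the exact exponent of $\tau(n,k,d)$ at fixed relative distance and higher rates, where the best possible summands are themselves unknown.

\end{document}
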